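# Counting the neurons of an optimal linear readout from a much smaller recording

Claude

*Autonomous unpublished manuscript*

## Abstract

In a standard model of perception, the animal reads out optimally a random ensemble of $K$ sensory neurons. Existing estimates of $K$ either search among ensembles that were recorded together, or assume a form for the noise correlations. We show that $K$ can be obtained from one regression coefficient. When the percept is optimally combined with the decoder of $n\le K$ recorded neurons, the decoder receives the weight $n/(n+K)$, up to an error of order $K^{-1/2}$. In this formula, neurons common to both ensembles are left out, and each count is discounted by the shared noise that its ensemble cannot predict. We assume independently sampled neurons, moment conditions, and a bounded ratio of shared to private noise. Neither the noise spectrum nor its relation to tuning needs to be known. With exactly measured covariances, one session determines the discounted readout size whenever $K\ll n^2$. Under a sign symmetry, which centered Gaussian populations satisfy, $S$ sessions determine it whenever $n$ is large and $K\ll Sn^2$. We prove that this range is optimal in the worst case. The largest readout that can always be counted is thus set by the number of simultaneously recorded *pairs* of neurons.

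## 1 Introduction

How many sensory neurons contribute to a percept? Two kinds of measurement bear on this question. One compares the sensitivity of neurons with that of the animal. The other is the choice signal, the trial-to-trial covariation of a neuron with the animal's report (Britten et al., 1996). Both depend strongly on noise correlations, and their interpretation has long relied on simulated populations with a chosen correlation structure (Shadlen et al., 1996; Cohen and Newsome, 2009).

Wohrer and Machens (2013) removed the need to choose this structure. They modeled the percept as the optimal linear readout of an unknown ensemble of $K$ neurons. They then drew candidate ensembles from the recorded neurons, and retained those that reproduced the animal's sensitivity and the mean choice signal. The method worked on a simulated network.

Its main limitation, as they pointed out, is that a candidate cannot contain more than the $n$ neurons recorded simultaneously. To reach $K>n$, one would extrapolate the growth of sensitivity with ensemble size. They argued that this requires assumptions on how the signal is spread over the modes of population activity, because weak modes that are invisible in the recording may dominate a larger ensemble.

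It turns out that $K$ can be found without this extrapolation. Suppose that, on each trial, we estimate the stimulus by a weighted average of the animal's percept and of our own decoder. If neurons were independent, the best weights would be close to the ratio $K:n$. With correlated neurons, the two sensitivities are no longer in this ratio, and the two estimates share part of their noise. These two effects cancel.

In this article we prove this cancellation, for independently sampled neurons with private noise that satisfy the moment conditions of section 2.2. It gives a closed formula for $K$, up to a factor that is close to one when the recorded neurons can predict most of their shared noise. With exact measurements and $K\ge n$, the relative error from one session is of order $\sqrt K/n$. We then show how sessions can be pooled in sign-symmetric populations, and prove that no method has a longer reach over all Gaussian populations. Finally, we bound the effect of a finite number of trials under Gaussian noise.

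## 2 Methods

### 2.1 Framework and notations

We use the framework of Wohrer and Machens (2013), and take the animal's integration window as given (see section 4.2). Let $s_i$ be the activity of neuron $i$ in this window, with baseline subtracted. Its mean response to stimulus $f$ is $b_if$. The noise covariance matrix is $\mathbf C$. Variances and covariances over trials are always taken at fixed $f$.

The optimal unbiased linear readout of an ensemble $\mathcal E$ is Fisher's discriminant:

$$
\alpha^{\mathcal E}=\mathbf C_{\mathcal E}^{-1}b_{\mathcal E},\qquad Z_{\mathcal E}=b_{\mathcal E}^\top\alpha^{\mathcal E},\qquad f_{\mathcal E}=s_{\mathcal E}^\top\alpha^{\mathcal E}/Z_{\mathcal E}.
$$

Its sensitivity is $Z_{\mathcal E}=1/\mathrm{Var}(f_{\mathcal E})$. The percept is $f^\star=f_{\mathcal K}$, for an unknown ensemble $\mathcal K$ of size $K$. Its sensitivity is $Z^\star=Z_{\mathcal K}$.

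A session records an ensemble $\mathcal R$ of $n\ge2$ neurons. Its *exact data* are

$$
Z^\star,\qquad b_{\mathcal R},\qquad \mathbf C_{\mathcal R},\qquad \pi_{\mathcal R}=\mathrm{Cov}(s_{\mathcal R},f^\star).
$$

The last vector contains the percept covariances, which are the linear form of choice signals. We write $\hat f=f_{\mathcal R}$ for the experimenter's decoder.

### 2.2 The population model

Each neuron has a *profile* $z_i\in\mathbb R^p$, which determines its tuning and its coupling to shared noise:

$$
s_i=g_i\big(\beta^\top z_i\,f+z_i^\top\Lambda^{1/2}\xi+\zeta_i\big).
$$

The components of the shared noise $\xi$ and the private noises $\zeta_i$ are centered and uncorrelated, with unit variance. The matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ contains the powers of the noise modes, some of which may be zero. The vector $\beta\ne0$ describes how the signal is spread over the modes. The gains $g_i\neq0$ have no effect on optimal readouts, so we set them to 1.

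The profiles are independent copies of a vector $z$ with $\mathrm E\,zz^\top=\mathrm{Id}$. This is only a normalization: any joint law of tunings and noise loadings with finite second moments can be written in this way. Ensembles are chosen independently of the profiles. Except in section 3.4 and appendix D, probabilities refer to the draw of the profiles.

We make two hypotheses, with a constant $\kappa\ge1$.

**(H1)** $\operatorname{tr}\Lambda\le\kappa$, and $\mathrm E(y^\top z)^4\le\kappa\|y\|^4$ for all $y$.

**(H2)** Either $\mathrm{Var}(z^\top Qz)\le\kappa\|Q\|_F^2$ for all symmetric $Q$, or $\sum_m\sqrt{\lambda_m}\le\kappa$.

The trace of $\Lambda$ is the mean ratio of shared to private variance. The first alternative in (H2) covers profiles with independent centered coordinates and bounded fourth moments, in particular Gaussian ones. The second allows any dependence compatible with (H1), such as a mixture of cell types, when the spectrum decays fast enough.

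To pool sessions we will also use a symmetry, which standard Gaussian profiles have.

**(H3)** The law of $z$ is unchanged when any one coordinate changes sign.

The experimenter knows none of $p$, $\Lambda$, $\beta$ or the law of $z$. The constants in Theorems 1 and 2 depend only on $\kappa$.

We need one summary of the population. Take $k$ neurons, regress the noise of one on the noise of the other $k-1$, and call the expected residual variance $1+\tau_k$. Thus $\tau_k$ is the shared noise that still looks private in an ensemble of size $k$. It is nonincreasing in $k$, and appendix A shows that

$$
0\le\tau_k\le\operatorname{tr}\Lambda,\qquad \tau_k\le c_\kappa\sum_m\min(\lambda_m,1/k).\tag{1}
$$

For example, $\tau_k=O(M/k)$ if there are $M$ shared modes. If $\lambda_m=O(m^{-a})$ with $a>1$, then $\tau_k=O(k^{1/a-1})$, whatever the dimension.

### 2.3 Estimating the size of the readout

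Among the averages $(1-\omega)f^\star+\omega\hat f$, the one of least variance has (Bates and Granger, 1969)

$$
\omega=\frac{\mathrm{Cov}(f^\star,f^\star-\hat f)}{\mathrm{Var}(f^\star-\hat f)}=\frac{Z_{\mathcal R}-X}{Z^\star+Z_{\mathcal R}-2X},\tag{2}
$$

where

$$
X=Z^\star Z_{\mathcal R}\,\mathrm{Cov}(f^\star,\hat f)=Z^\star\,b_{\mathcal R}^\top\mathbf C_{\mathcal R}^{-1}\pi_{\mathcal R}.
$$

So $\omega$ is the regression slope of the animal's error on its disagreement with the decoder. Our estimate of the readout size is $n(1-\omega)/\omega$. For $S$ sessions of $n$ neurons each, in the same animal, we pool numerators and denominators:

$$
\boxed{\ \widehat K=n\,\frac{\sum_{j=1}^S(Z^\star-X_j)}{\sum_{j=1}^S(Z_{\mathcal R_j}-X_j)}\ }\tag{3}
$$

## 3 Results

In the probability bounds below, an undefined quantity counts as a failure.

### 3.1 The weights count the neurons

**Theorem 1.** *Assume (H1) and (H2). Let $K\ge n$, and let $\mathcal K$ and $\mathcal R$ have at most $K/2$ neurons in common. Set*

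$$
K'=\frac{|\mathcal K\setminus\mathcal R|}{1+\tau_K},\qquad n'=\frac{|\mathcal R\setminus\mathcal K|}{1+\tau_n}.
$$

*Then, for every $t>0$,*

$$
\mathrm P\left(\Big|\omega-\frac{n'}{n'+K'}\Big|>\frac t{\sqrt K}\right)\le c_\kappa\Big(\frac1t+\frac1{\sqrt n}\Big).
$$

The vector $\beta$ appears neither in the limit nor in the error. Sensitivity may grow linearly with ensemble size, saturate, or resume its growth after a plateau, and the same law holds.

Why does the correlation structure drop out? For an ensemble $\mathcal E$, let $D$ be the matrix with rows $z_i^\top$, and put

$$
H_{\mathcal E}=D^\top D,\qquad \rho_{\mathcal E}=(\mathrm{Id}+\Lambda H_{\mathcal E})^{-1}\beta .
$$

Since $\mathbf C_{\mathcal E}=\mathrm{Id}+D\Lambda D^\top$ and $b_{\mathcal E}=D\beta$, we have $\alpha^{\mathcal E}=D\rho_{\mathcal E}$ and $Z_{\mathcal E}=\beta^\top H_{\mathcal E}\rho_{\mathcal E}$. Likewise,

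$$
X=\rho_{\mathcal K}^\top H_{\mathcal K\cap\mathcal R}\,\rho_{\mathcal R}+\rho_{\mathcal K}^\top H_{\mathcal K}\Lambda H_{\mathcal R}\,\rho_{\mathcal R}.
$$

Substituting $\Lambda H_{\mathcal E}\rho_{\mathcal E}=\beta-\rho_{\mathcal E}$, for each ensemble in turn, gives two exact identities:

$$
\begin{aligned}
A&:=Z^\star-X=\sum_{i\in\mathcal K\setminus\mathcal R}(z_i^\top\rho_{\mathcal K})(z_i^\top\rho_{\mathcal R}),\\
B&:=Z_{\mathcal R}-X=\sum_{i\in\mathcal R\setminus\mathcal K}(z_i^\top\rho_{\mathcal K})(z_i^\top\rho_{\mathcal R}).
\end{aligned}\tag{4}
$$

Both are sums of the *same function* of a neuron's profile, so their ratio should compare the numbers of terms. Two difficulties remain. The function depends on the neurons being summed, which produces the factors $1+\tau$. It also takes both signs, and its mean can be much smaller than its fluctuations. Appendices A and B deal with these points.

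### 3.2 Accuracy of the count

When the ensembles are disjoint, the target of (3) is the *effective size*

$$
K^\circ=K\,\frac{1+\tau_n}{1+\tau_K},\qquad K\le K^\circ\le(1+\tau_n)K .
$$

**Theorem 2.** *Assume (H1) and (H2), and also (H3) if $S>1$. Let $K\ge n$, and let $\mathcal K,\mathcal R_1,\dots,\mathcal R_S$ be disjoint. Then, for every $t>0$,*

$$
\mathrm P\left(\Big|\frac{K^\circ}{\widehat K}-1\Big|>t\Big(\frac1{\sqrt n}+\sqrt{\frac K{Sn^2}}\Big)\right)\le c_\kappa\Big(\frac1{t^2}+\frac1n\Big).
$$

*In particular, for fixed $\kappa$, $\widehat K/K\to1$ in probability whenever $n\to\infty$, $\tau_n\to0$ and $K=o(Sn^2)$.*

Only $Sn$ neurons have been recorded, and none of them belongs to the readout. Yet the count is accurate until $K$ approaches the number of simultaneously recorded pairs. The bound on $1/\widehat K$ also holds beyond that point. It shows that a readout much larger than $Sn^2$ is unlikely to produce an estimate with $|\widehat K|\ll Sn^2$.

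### 3.3 The limit of any method

Formula (3) uses three numbers per session. Could the full covariance matrices and all individual choice signals take us further? In the worst case they cannot, even when the total shared noise is small.

**Theorem 3.** *For every $\theta\in(0,1]$ there is $c_\theta>0$ with the following property. Let $K_0>K_1$ be integers such that*

$$
K_1\ge\frac{Sn}{c_\theta},\qquad \delta:=\frac{K_0}{K_1}-1\le c_\theta\sqrt{\frac{K_0}{Sn^2}}.
$$

*There are two families of populations with standard Gaussian profiles and $\operatorname{tr}\Lambda\le\theta$, family $j$ having readout size $K_j$, such that every test between the families errs with probability at least $0.4$ on some member. The test may use all exact data from $S$ sessions, disjoint from each other and from $\mathcal K$. The effective size is constant in each family, and $K_0^\circ\ge(1+\delta/2)K_1^\circ$.*

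Thus, for $K$ between a large multiple of $Sn$ and $Sn^2$, the error of Theorem 2 is minimax optimal up to a constant. When $K/(Sn^2)\to\infty$, no method can guarantee either $K$ or $K^\circ$ to within any fixed factor. The hard populations depend on $n$ and $K$. Particular populations may allow a longer reach.

The proof (appendix C) turns the weak modes discussed by Wohrer and Machens into a quantitative obstruction. A smaller readout imitates a larger one with the help of a single weak noise mode, which is hidden among about $10n$ others.

### 3.4 A finite number of trials

Consider one session, with fixed profiles and Gaussian noise. Present each of the stimuli $\pm\Delta$ on $T/2$ independent trials. Let $\hat b$ be the difference of mean responses, divided by $2\Delta$. Let $W$ be the scatter matrix of $(s_{\mathcal R},f^\star)$ about the two condition means, with blocks $W_{ss}$, $W_{s\star}$ and $W_{\star\star}$. Define

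$$
\hat Z^\star=\frac{T-2}{W_{\star\star}},\qquad
\hat Z_{\mathcal R}=(T-n-3)\,\hat b^\top W_{ss}^{-1}\hat b-\frac n{T\Delta^2},\qquad
\hat X=\hat Z^\star\,\hat b^\top W_{ss}^{-1}W_{s\star}.
$$

The second is the bias-corrected estimator of Kanitscheider et al. (2015). Let $\hat\omega$ be the result of inserting these values in (2).

**Proposition 4.** *If $T\ge2n+10$, $\Delta^2Z^\star\ge1$ and $Z_{\mathcal R}\le Z^\star/2$, then $\hat\omega-\omega=O_{\mathrm P}(T^{-1/2})$ as $T\to\infty$, uniformly in all other parameters.*

The last condition describes the case of interest, in which the recorded neurons fall well short of the animal. In the setting of Theorem 2 with $S=1$ and $K\ll n^2$, it then suffices to have, in addition, $T\gg(K/n)^2$.

## 4 Discussion

### 4.1 Relation to previous literature

Shadlen et al. (1996) used sensitivity and choice signals together to constrain the size of a neural pool. Haefner et al. (2013) related choice signals analytically to readout weights and derived a test of optimality. Pitkow et al. (2015) showed how information-limiting correlations allow large choice signals in large populations.

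The closest work is that of Wohrer and Machens (2013), whose model and question we adopt. Their later article (2015) includes decision noise, and again draws its candidate ensembles from recorded neurons. Larger populations have been reached by modeling the missing correlations (Wohrer et al., 2010), or by fitting a form for the growth of information (Kafashan et al., 2021). We know of no earlier estimate of readout size with a guarantee for $K\gg n$ and an unknown noise spectrum, and of no earlier lower bound for this problem.

The vector $\rho_{\mathcal E}$ describes the residual of a ridge regression in which neurons are the samples. Appendix A uses the classical leave-one-out method for such problems, with a variance condition of the kind used by Bai and Zhou (2008), and the small-ball method of Koltchinskii and Mendelson (2015). Cheng and Montanari (2024) prove dimension-free approximations for the risk of ridge regression. Combinations of ridge estimators have been studied by Dobriban and Sheng (2020), Du et al. (2023), and Ruben and Pehlevan (2023), with the aim of improving prediction.

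For disjoint ensembles of comparable size, the leading term of Theorem 1 could be derived from (4) and standard approximations of this kind. Our contribution is the counting law itself, its validity for very unequal or overlapping ensembles, and the matching limit on all methods.

### 4.2 Realistic experiments

*Integration window.* Our theorems require the correct window. In one case considered by Wohrer and Machens, it can be found first, without knowing $K$. Suppose distinct neurons have temporal covariance $c_{ij}Q(t-t')$, where $Q$ is integrable and nonzero. Let $h$ be the animal's integration kernel, with compact support and unit integral. By linearity, the percept covariance curve of a neuron outside $\mathcal K$ is a multiple of $Q*h$. If the multiple is nonzero, exact knowledge of this curve and of $Q$ gives the Fourier transform of $h$ on an interval, up to scale. This transform is entire, so $h$ is determined. We do not treat general temporal correlations.

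*Binary reports.* Theorems 1 and 2 use behavior only through $Z^\star$ and $\pi_{\mathcal R}$. Under a Gaussian threshold model, both can be recovered from binary choices (Wohrer and Machens, 2013, section 4.2). Proposition 4 assumes a graded report.

*Finite populations.* If the recorded neurons are drawn from $N_{\rm tot}$ neurons that include $\mathcal K$, the mean overlap is $nK/N_{\rm tot}$. At this overlap, and neglecting $\tau_n$, Theorem 1 gives the target $K(N_{\rm tot}-n)/(N_{\rm tot}-K)$ for $\widehat K$. When the whole population is read out, (4) gives $\omega=0$, in agreement with the optimality test of Haefner et al. (2013).

### 4.3 Hypotheses of the model

The readout is assumed to be optimal on a random ensemble. If the animal selects its best neurons, or weights them poorly, $\widehat K$ need not be an anatomical count. The model can be checked by subsampling the recording. In the range where Theorem 2 is accurate and $\tau_n$ is small, the estimate must not depend on $n$.

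We also assume that there is no decision noise. For one session,

$$
\widehat K=n\,\frac{\mathrm{Var}(\hat f)-\mathrm{Cov}(f^\star,\hat f)}{\mathrm{Var}(f^\star)-\mathrm{Cov}(f^\star,\hat f)} .
$$

Independent decision noise only adds its variance to the denominator. If this variance is known, it can be subtracted. If it is not, then in the range where Theorem 2 is accurate the estimate becomes an approximate lower bound on $K^\circ$.

Finally, our constants are not optimized, and we have not tested the estimator on simulated or recorded data.

## 5 Conclusion

In the optimal readout model, under the sampling and moment hypotheses above, the effective size of the readout can be measured without knowing how information scales with population size. It is encoded in the weight that a recorded decoder deserves next to the animal's own percept. With exact covariances and sign-symmetric populations, this weight counts readouts up to the order of the number of simultaneously recorded pairs. No method reaches further on all Gaussian populations.

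## Appendix A. Fluctuations of a single readout

In appendices A and B, $x\lesssim y$ means $x\le c_\kappa y$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|y\|_q=(\mathrm E\|y\|^q)^{1/q}$.

We use symmetrization, the contraction principle, the bounded differences inequality, and the Efron–Stein inequality (Boucheron et al., 2013). The last states that a function $F$ of independent variables satisfies $\mathrm{Var}\,F\le\sum_i\mathrm E(F-F_i)^2$, whenever $F_i$ does not depend on the $i$th variable.

### A.1 Removing one neuron

Fix an ensemble $\mathcal E$ of size $k$, and drop it from the notation. The subscript $-i$ means that neuron $i$ is removed. Put

$$
G=(\mathrm{Id}+\Lambda H)^{-1}\Lambda=\Lambda^{1/2}(\mathrm{Id}+\Lambda^{1/2}H\Lambda^{1/2})^{-1}\Lambda^{1/2}.
$$

These expressions give

$$
0\preceq G\preceq G_{-i}\preceq\Lambda,\qquad GHG\preceq G,\qquad(\mathrm{Id}+\Lambda H)^{-1}=\mathrm{Id}-GH .
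$$

From $(\mathrm{Id}+\Lambda H_{-i})\rho=\beta-\Lambda z_i\alpha_i$ and $\alpha_i=z_i^\top\rho$, we get

$$
\rho=\rho_{-i}-G_{-i}z_i\alpha_i,\qquad \alpha_i=\frac{z_i^\top\rho_{-i}}{1+\ell_i},\qquad \ell_i:=z_i^\top G_{-i}z_i.\tag{5}
$$

By the Woodbury formula, $1+\ell_i$ is the residual variance of neuron $i$ given the others. Hence $\tau_k=\mathrm E\,\ell_i=\mathrm E\operatorname{tr}G_{-i}$, which is nonincreasing in $k$ and at most $\operatorname{tr}\Lambda$.

**Lemma A.1.** *We have $\|G\|\le256\kappa^2/k$ with probability at least $1-e^{-k/(8\kappa^2)}$. Moreover, $\mathrm E\|G\|^4\lesssim(k+1)^{-4}$, the bounds (1) hold, and $\mathrm E(\ell_i-\tau_k)^2\lesssim1/k$.*

*Proof.* We may assume $\Lambda\neq0$. Then

$$
\|G\|^{-1}=\inf\Big\{\|x\|^2+\sum_i(z_i^\top\Lambda^{1/2}x)^2:\ \|\Lambda^{1/2}x\|=1\Big\}.
$$

It suffices to consider the set $\mathcal T$ of such $x$ with $\|x\|^2\le k/(256\kappa^2)$.

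Let $\phi(u)=\min(u^2,\kappa)$. This function is $2\sqrt\kappa$-Lipschitz and at least $u^2-u^4/(4\kappa)$. By (H1), $\mathrm E\phi(z^\top\Lambda^{1/2}x)\ge3/4$ on $\mathcal T$. Set

$$
F=\sup_{x\in\mathcal T}\sum_i\big[\mathrm E\phi(z^\top\Lambda^{1/2}x)-\phi(z_i^\top\Lambda^{1/2}x)\big].
$$

Symmetrization and contraction give

$$
\mathrm EF\le4\sqrt\kappa\cdot\frac{\sqrt k}{16\kappa}\cdot\sqrt{k\operatorname{tr}\Lambda}\le k/4 .
$$

By bounded differences, $\mathrm P(F>k/2)\le e^{-k/(8\kappa^2)}$. When $F\le k/2$, the sum in the infimum is at least $k/4$ throughout $\mathcal T$. This proves the first claim. The moment bound follows because $\|G\|\le\kappa$ always.

Each diagonal entry of $G$ satisfies $G_{mm}\le\min(\lambda_m,\|G\|)$. Applying this to $G_{-i}$ and using Jensen's inequality gives (1).

Under the first alternative of (H2),

$$
\mathrm{Var}\,\ell_i\le\kappa\,\mathrm E\|G_{-i}\|_F^2+\mathrm{Var}(\operatorname{tr}G_{-i}).
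$$

The first term is $\lesssim1/k$, since $\|G_{-i}\|_F^2\le\kappa\|G_{-i}\|$. Removing a further neuron $j$ adds to $G_{-i}$ a positive semidefinite matrix of rank at most one, bounded by $G_{-i,-j}$. The trace therefore changes by at most $\|G_{-i,-j}\|$, and Efron–Stein shows that the second term is also $\lesssim1/k$.

Under the second alternative, diagonalizing $G_{-i}$ and using (H1) gives $\mathrm E\ell_i^2\le\kappa\,\mathrm E(\operatorname{tr}G_{-i})^2$. The claim follows from $\operatorname{tr}G_{-i}\le\|G_{-i}\|^{1/2}\sum_m\sqrt{\lambda_m}$. ∎

For $\mathcal I\subset\mathcal E$, let $\mathcal F_{\mathcal I}$ be the $\sigma$-field generated by the profiles of all neurons outside $\mathcal I$, whether or not they belong to $\mathcal E$.

**Lemma A.2.** *If $y$ is an $\mathcal F_{\mathcal I}$-measurable unit vector and $0\le\nu\le k+1$, then $\|(\mathrm{Id}-GH_{\mathcal I}+\nu G)y\|_4\lesssim1$.*

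*Proof.* Lemma A.1 controls $\nu Gy$. Since $GH_{\mathcal I}G\preceq G$, we have $\|GH_{\mathcal I}y\|\le\|G\|^{1/2}\|D_{\mathcal I}y\|$. Hence

$$
\mathrm E\|GH_{\mathcal I}y\|^4\le k\sum_{i\in\mathcal I}\mathrm E\big[\|G_{-i}\|^2(z_i^\top y)^4\big]\lesssim1,
$$

because $z_i$ is independent of $(G_{-i},y)$. ∎

Define the deterministic quantities

$$
\nu_k=\frac k{1+\tau_k},\qquad P_k=(\mathrm{Id}+\nu_k\Lambda)^{-1},\qquad\bar\rho_k=P_k\beta .
$$

Then $\rho=(\mathrm{Id}-GH+\nu_kG)\bar\rho_k$. The same formula holds for $\rho_{-i}$, with $G_{-i}$ and $H_{-i}$. Lemma A.2 gives

$$
\|\rho\|_4+\|\rho_{-i}\|_4\lesssim\|\bar\rho_k\|.\tag{6}
$$

### A.2 Sums over part of an ensemble

**Lemma A.3.** *Let $\mathcal I\subset\mathcal E$, $\nu=|\mathcal I|/(1+\tau_k)$, and $e_{\mathcal I}=(H_{\mathcal I}-\nu\,\mathrm{Id})\rho$. For every $\mathcal F_{\mathcal I}$-measurable vector $y$,*

$$
\mathrm E|y^\top e_{\mathcal I}|\lesssim\sqrt k\,\|y\|_4\,\|\bar\rho_k\|.
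$$

*For deterministic $y$, also $\|y^\top e_{\mathcal E}\|_2\lesssim\sqrt k\,\|y\|\,\|\bar\rho_k\|$.*

*Proof.* Write $\mathcal F=\mathcal F_{\mathcal I}$. We bound the conditional variance, then the conditional mean.

For $i\in\mathcal I$, the vector $e^{(i)}=(H_{\mathcal I\setminus i}-\nu\,\mathrm{Id})\rho_{-i}$ does not depend on $z_i$. By (5),

$$
e_{\mathcal I}-e^{(i)}=\alpha_iJ_i^\top z_i,\qquad J_i=\mathrm{Id}-G_{-i}H_{\mathcal I\setminus i}+\nu G_{-i}.
$$

Write $y=\|y\|u$, with $u$ an $\mathcal F$-measurable unit vector. We apply Efron–Stein conditionally on $\mathcal F$. Using $|\alpha_i|\le|z_i^\top\rho_{-i}|$, then (H1), (6) and Lemma A.2, we find

$$
\mathrm E\,\mathrm{Var}(u^\top e_{\mathcal I}\mid\mathcal F)\le\kappa\sum_{i\in\mathcal I}\mathrm E\big[\|\rho_{-i}\|^2\|J_iu\|^2\big]\lesssim k\|\bar\rho_k\|^2 .
$$

By Cauchy–Schwarz, $y^\top e_{\mathcal I}-\mathrm E(y^\top e_{\mathcal I}\mid\mathcal F)$ satisfies the required $L^1$ bound.

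For the mean, note that integrating $(y^\top z_i)(z_i^\top\rho_{-i})$ over $z_i$ gives $y^\top\rho_{-i}$. With (5), this yields

$$
\mathrm E(y^\top e_{\mathcal I}\mid\mathcal F)=\sum_{i\in\mathcal I}\mathrm E\left[(y^\top z_i)(z_i^\top\rho_{-i})\Big(\frac1{1+\ell_i}-\frac1{1+\tau_k}\Big)+\frac{(y^\top G_{-i}z_i)\,\alpha_i}{1+\tau_k}\ \Big|\ \mathcal F\right].
$$

The first term in the bracket has $L^1$ norm at most $\sqrt\kappa\,\|y\|_4\|\rho_{-i}\|_4\|\ell_i-\tau_k\|_2$. The second has $L^1$ norm at most $\|y\|_4\|\rho_{-i}\|_4(\mathrm E\|G_{-i}\|^2)^{1/2}$. Both are $\lesssim k^{-1/2}\|y\|_4\|\bar\rho_k\|$, and summing over $i$ proves the first claim.

If $y$ is deterministic and $\mathcal I=\mathcal E$, then $y^\top e_{\mathcal E}$ is independent of $\mathcal F$. We have thus bounded its variance and its mean, which gives the second claim. ∎

The equation $\rho+\Lambda H\rho=\beta$ can be rewritten as

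$$
\rho=\bar\rho_k+\eta,\qquad H\rho=\nu_k(\bar\rho_k+\eta'),
$$

where $\eta=-\Lambda P_ke_{\mathcal E}$ and $\eta'=P_ke_{\mathcal E}/\nu_k$. Both $P_k$ and $\nu_k\Lambda P_k$ have norm at most one, and $\nu_k\ge k/(1+\kappa)$. For deterministic $y$, Lemma A.3 therefore gives

$$
\|y^\top\eta\|_2\lesssim\frac{\|\nu_k\Lambda P_ky\|\,\|\bar\rho_k\|}{\sqrt k}\le\frac{\|y\|\,\|\bar\rho_k\|}{\sqrt k},\qquad
\|y^\top\eta'\|_2\lesssim\frac{\|y\|\,\|\bar\rho_k\|}{\sqrt k}.\tag{7}
$$

**Lemma A.4.** *If $|\mathcal I|\ge k/2$, then with probability at least $1-c_\kappa/\sqrt k$,*

$$
\sqrt k\,\|\bar\rho_k\|\lesssim\|\alpha_{\mathcal I}\|\le\|\alpha\|\lesssim\sqrt k\,\|\bar\rho_k\|.
$$

*Proof.* By Chebyshev's inequality, $\|D\bar\rho_k\|^2\le2k\|\bar\rho_k\|^2$, except with probability at most $\kappa/k$.

For the upper bound, write $\alpha=\mathbf C_{\mathcal E}^{-1}D\bar\rho_k+\nu_kDG\bar\rho_k$. Then use $\mathbf C_{\mathcal E}\succeq\mathrm{Id}$, $\|DG\|\le\|G\|^{1/2}$, and Lemma A.1.

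For the lower bound, with $\nu$ as in Lemma A.3,

$$
\alpha_{\mathcal I}^\top D_{\mathcal I}\bar\rho_k=\nu\|\bar\rho_k\|^2+\nu\,\bar\rho_k^\top\eta+\bar\rho_k^\top e_{\mathcal I}.
$$

The last two terms have $L^1$ norm $\lesssim\sqrt k\|\bar\rho_k\|^2$, whereas $\nu\gtrsim k$. By Markov's inequality, the left side is at least $\nu\|\bar\rho_k\|^2/2$, except with probability at most $c_\kappa/\sqrt k$. Cauchy–Schwarz concludes. ∎

## Appendix B. The counting law

Put $\mathcal N=\|\bar\rho_K\|\,\|\bar\rho_n\|$.

### B.1 Proof of Theorem 1

Apply Lemma A.3 to the ensemble $\mathcal K$, with $\mathcal I=\mathcal K\setminus\mathcal R$ and $y=\rho_{\mathcal R}$. Then exchange the roles of the two ensembles. By (4) and (6),

$$
\mathrm E|A-K'\rho_{\mathcal K}^\top\rho_{\mathcal R}|\lesssim\sqrt K\,\mathcal N,\qquad
\mathrm E|B-n'\rho_{\mathcal K}^\top\rho_{\mathcal R}|\lesssim\sqrt n\,\mathcal N .
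$$

Since $n\le K$, it follows that

$$
\mathrm E|K'B-n'A|\lesssim K\sqrt n\,\mathcal N.\tag{8}
$$

We next bound $A+B$ from below. Extend the readout vectors by zero, and set $v=\alpha^{\mathcal K}-\alpha^{\mathcal R}$. Then

$$
A+B=v^\top\mathbf Cv\ge\|v\|^2 .
$$

Apply Lemma A.4 to $\mathcal K\setminus\mathcal R\subset\mathcal K$, and to the whole of $\mathcal R$. With probability at least $1-c_\kappa/\sqrt n$,

$$
\|v\|\ge\|\alpha^{\mathcal K}_{\mathcal K\setminus\mathcal R}\|\gtrsim\sqrt K\|\bar\rho_K\|\gtrsim\|\alpha^{\mathcal K}\|
$$

and

$$
\sqrt n\|\bar\rho_n\|\lesssim\|\alpha^{\mathcal R}\|\le\|\alpha^{\mathcal K}\|+\|v\|\lesssim\|v\|.
$$

On this event both sensitivities are positive, and $A+B\gtrsim\sqrt{Kn}\,\mathcal N$. As $K'\gtrsim K$,

$$
\Big|\omega-\frac{n'}{n'+K'}\Big|=\frac{|K'B-n'A|}{(n'+K')(A+B)}\lesssim\frac{|K'B-n'A|}{K\sqrt{Kn}\,\mathcal N}.
$$

Markov's inequality and (8) finish the proof. ∎

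### B.2 Proof of Theorem 2

Let $q=\nu_n/\nu_K$, so that $n/K\lesssim q\le1$. Define

$$
\Theta=\bar\rho_K^\top\bar\rho_n=\sum_m\frac{\beta_m^2}{(1+\nu_K\lambda_m)(1+\nu_n\lambda_m)} .
$$

Term by term, $\Theta\ge\|\bar\rho_K\|^2$ and $\Theta\ge q\|\bar\rho_n\|^2$. Hence

$$
\mathcal N\le\Theta/\sqrt q\lesssim\sqrt{K/n}\;\Theta.\tag{9}
$$

This inequality is what makes the result uniform in $\beta$. Below, $\langle\cdot\rangle$ denotes the average over sessions.

*Numerator.* By (4),

$$
\langle A\rangle/\nu_K-\Theta=\bar\rho_K^\top\langle\eta_{\mathcal R}\rangle+\langle\rho_{\mathcal R}\rangle^\top\eta'_{\mathcal K}.
$$

The vector $\nu_n\Lambda P_n\bar\rho_K=\nu_n\Lambda P_K\bar\rho_n$ has norm at most $q\|\bar\rho_n\|$. By (7), the first term thus has $L^2$ norm $\lesssim q\|\bar\rho_n\|^2/\sqrt n\le\Theta/\sqrt n$. By independence, (6) and (7), the second has $L^2$ norm $\lesssim\mathcal N/\sqrt K\lesssim\Theta/\sqrt n$.

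*Denominator.* With $\bar\eta=\mathrm E\,\eta'_{\mathcal R}$,

$$
\langle B\rangle/\nu_n-\Theta=\eta_{\mathcal K}^\top(\bar\rho_n+\bar\eta)+\rho_{\mathcal K}^\top\big(\langle\eta'_{\mathcal R}\rangle-\bar\eta\big)+\bar\rho_K^\top\bar\eta .
$$

By (7), $\|\bar\eta\|\lesssim\|\bar\rho_n\|/\sqrt n$. The first term therefore has $L^2$ norm $\lesssim\mathcal N/\sqrt K\lesssim\Theta/\sqrt n$.

Given the profiles of $\mathcal K$, the second term is an average of $S$ independent centered variables. Its $L^2$ norm is $\lesssim\mathcal N/\sqrt{Sn}\lesssim\Theta\sqrt{K/(Sn^2)}$. When $S=1$, the third term obeys this same bound.

When $S>1$ we use (H3) for the third term. We have $\eta'_{\mathcal R}=\mathcal M\bar\rho_n$, where

$$
\mathcal M=\nu_n^{-1}P_n(H_{\mathcal R}-\nu_n\mathrm{Id})(\mathrm{Id}+\Lambda H_{\mathcal R})^{-1}P_n^{-1}
$$

does not depend on $\beta$. Since (7) holds for every $\beta$, we get $\|\mathrm E\mathcal M\|\lesssim n^{-1/2}$. Changing the sign of one coordinate in all profiles conjugates $\mathcal M$ by a diagonal sign matrix, and preserves its law. So $\mathrm E\mathcal M$ is diagonal. All terms in the sum defining $\Theta$ are nonnegative, and therefore $|\bar\rho_K^\top\bar\eta|\lesssim\Theta/\sqrt n$.

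*Conclusion.* We have shown that $\langle A\rangle=\nu_K\Theta(1+x)$ and $\langle B\rangle=\nu_n\Theta(1+x')$, with

$$
\|x\|_2\lesssim n^{-1/2},\qquad\|x'\|_2\lesssim n^{-1/2}+\sqrt{K/(Sn^2)} .
$$

Since $K^\circ=n\nu_K/\nu_n$, we have $K^\circ/\widehat K=(1+x')/(1+x)$. Except with probability at most $c_\kappa/n$, $|x|\le1/2$, and then $|K^\circ/\widehat K-1|\le2(|x|+|x'|)$. Chebyshev's inequality concludes. ∎

## Appendix C. Proof of Theorem 3

Here the constants in $O(\cdot)$ depend only on $\theta$. Set

$$
M=10n,\qquad\lambda=\frac\theta{M+3},\qquad\epsilon=K_1^{-1/2}+\delta\sqrt{n/K_0}.
$$

The hypotheses give $\epsilon\sqrt{Sn}\le\sqrt{c_\theta}+c_\theta$. By choosing $c_\theta$ small, we may assume that $\epsilon\sqrt{Sn}$ is as small as needed, that $K_1\ge100(M+1)$, and that $\lambda K_1\ge8$.

### C.1 The two families

Profiles are standard Gaussian in $\mathbb R^{M+3}$. The first two modes carry the signal. The other $M+1$ form an untuned background, each with power $\lambda$.

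We couple the two readouts so that the $K_1$ profiles of one are the first $K_1$ profiles of the other. Write their profile matrices as $(U_j,V_j)$, where $U_j$ has two columns. Define

$$
R_j=(\mathrm{Id}+\lambda V_jV_j^\top)^{-1},\qquad N_j=(\mathrm{Id}+\lambda V_j^\top V_j)^{-1},\qquad u_j=\mathrm E\operatorname{tr}R_j .
$$

We have $\operatorname{tr}R_j=K_j-M-1+\operatorname{tr}N_j$. Adding a row to $V_j$ lowers $\operatorname{tr}N_j$ by an amount in $[0,1]$. Consequently,

$$
K_j/2\le u_j\le K_j,\qquad\mathrm{Var}(\operatorname{tr}R_j)\le K_j,\qquad 0\le d:=u_0/u_1-1\le2\delta .
$$

Give the first two modes the powers $\Lambda_j'=\mathrm{diag}(\lambda,\mu_j)$, where

$$
\mu_0=0,\qquad\mu_1=\frac d{u_1}\Big(1-\frac1{\lambda u_1}\Big).
$$

Then $0\le\mu_1\le4\delta/K_1$, so $n\mu_1\le4(\epsilon+\epsilon^2)$. Thus $\mu_1/\lambda=O(\epsilon)$. In particular $\mu_1\le\lambda$, and the total power is at most $\theta$.

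Put $\gamma=u_0^{-1/2}$ and $a=\gamma/\sqrt\lambda$. Then $a\le1$ and $ad=O(\epsilon)$. On the first two modes, define

$$
\bar\varrho_j=\Big(\frac1{u_j\sqrt\lambda},\ \gamma\Big),\qquad\beta_j'=(\mathrm{Id}+u_j\Lambda_j')\bar\varrho_j .
$$

Direct substitution gives, for $j=0,1$,

$$
\frac{\bar\varrho_j}\gamma=(a,1)+O(\epsilon),\qquad
\frac{\beta_j'-\bar\varrho_j}{\sqrt\lambda}=(1,0)+O(\epsilon),\qquad
u_j\beta_j'^\top\bar\varrho_j=2+\frac1{\lambda u_0}=:\bar Z.\tag{10}
$$

The value of $\mu_1$ was chosen to make the last equality exact.

Family $j$ consists of the populations with $\beta=\sigma(\beta_j',0)$ and $0\le\log\sigma\le1$. We take $\sigma=1$ until section C.4.

### C.2 The two readouts

We drop the index $j$ where possible. Split $\rho_{\mathcal K}=(\varrho,\rho^{\rm bg})$. The background part of $\rho+\Lambda H\rho=\beta$ reads $\rho^{\rm bg}=-\lambda V^\top\alpha$, whence $\alpha=RU\varrho$. With $F=U^\top RU$ and $\Sigma=\lambda(R-R^2)$, we obtain

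$$
\varrho=(\mathrm{Id}+\Lambda'F)^{-1}\beta',\qquad Z^\star=\beta'^\top(F^{-1}+\Lambda')^{-1}\beta',\qquad r^2:=\|\rho^{\rm bg}\|^2=\varrho^\top U^\top\Sigma U\varrho .
$$

We now make finitely many estimates. By taking their constants large enough, they all hold on an event $\Omega$ of probability at least $0.9$.

*Signal modes.* For any symmetric matrix $Q$ depending only on $V$,

$$
\mathrm E\big[\|U^\top QU-(\operatorname{tr}Q)\mathrm{Id}\|_F^2\mid V\big]=6\|Q\|_F^2.\tag{11}
$$

Together with the variance bound on $\operatorname{tr}R$, this gives $F=u(\mathrm{Id}+O(\epsilon))$. Now

$$
\varrho-\bar\varrho=(\mathrm{Id}+\Lambda'F)^{-1}\Lambda'(u\,\mathrm{Id}-F)\bar\varrho,\qquad 0\preceq(\mathrm{Id}+\Lambda'F)^{-1}\Lambda'\preceq F^{-1}.
$$

Also, $F^{-1}+\Lambda'$ lies between the multiples $1\pm O(\epsilon)$ of $u^{-1}\mathrm{Id}+\Lambda'$. Therefore

$$
\varrho_j=\bar\varrho_j+O(\epsilon\gamma),\qquad Z_j^\star=\bar Z(1+O(\epsilon)).\tag{12}
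$$

*Background modes.* The singular values of a $K\times m$ standard Gaussian matrix, $m\le K$, lie within $\sqrt m+t$ of $\sqrt K$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). We may thus assume that the eigenvalues of $V_j^\top V_j$ lie in $[K_j/4,4K_j]$. The $M+1$ nonzero eigenvalues of $\Sigma_j$ then lie in $[1/(16K_j),4/K_j]$.

Let $\varphi_j^2=\operatorname{tr}\Sigma_j$, which is of exact order $n/K_j$. Since $\|\Sigma_j\|_F\le2\varphi_j/\sqrt{K_j}$, equation (11) gives

$$
\Big|\frac{r_j}{\|\varrho_j\|}-\varphi_j\Big|\le\frac1{\varphi_j}\Big|\frac{r_j^2}{\|\varrho_j\|^2}-\varphi_j^2\Big|=O(\epsilon).
$$

It remains to compare $\varphi_0$ with $\varphi_1$. We have $\varphi_j^2=\lambda\operatorname{tr}(N_j-N_j^2)$ and $0\preceq N_0\preceq N_1\preceq\mathrm{Id}$. The function $x-x^2$ is 1-Lipschitz on $[0,1]$. If $V_+$ contains the $\delta K_1$ additional rows of $V_0$, then

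$$
|\varphi_0^2-\varphi_1^2|\le\lambda\operatorname{tr}(N_1-N_0)\le\lambda^2\operatorname{tr}(N_1V_+^\top V_+N_1).
$$

Given $V_1$, the right side has mean $\lambda^2\delta K_1\operatorname{tr}N_1^2=O(\delta n/K_1)$. Markov's inequality and division by $\varphi_1$ give $|\varphi_0-\varphi_1|=O(\delta\sqrt{n/K_1})$. This difference is also $O(\sqrt{n/K_1})$. Since $\min(\delta,1)\sqrt{1+\delta}\le\sqrt2\,\delta$, it is $O(\epsilon)$. Hence

$$
r_j/\gamma=\psi+O(\epsilon),\qquad\psi:=\varphi_0\sqrt{1+a^2}=O(1).\tag{13}
$$

### C.3 The data from one session

Condition on the readout profiles, in $\Omega$. A recorded neuron satisfies

$$
Z^\star\pi_i=z_i^\top(\beta-\rho_{\mathcal K}),\qquad b_i-Z^\star\pi_i=z_i^\top\rho_{\mathcal K}.
$$

Rotate the background coordinates so that $\rho^{\rm bg}=(-r,0,\dots,0)$. This leaves $\Lambda$, $\beta$ and the law of the recorded profiles unchanged. We give the experimenter extra information by revealing

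$$
y_i=\left(\sqrt{\frac{\bar Z}{Z^\star}}\,\frac{Z^\star\pi_i}{\sqrt\lambda},\ \ \sqrt{\frac{\bar Z}{Z^\star}}\,\frac{b_i-Z^\star\pi_i}\gamma,\ \ z_{i3}\right).
$$

The pair $(b_i,\pi_i)$ is recovered from $(Z^\star,y_i)$ by the same formula in both families. By (10), (12) and (13), $y_i=L_j(z_{i1},z_{i2},z_{i3})^\top$, with

$$
L_j=\begin{pmatrix}1&0&a\psi\\ a&1&-\psi\\0&0&1\end{pmatrix}+O(\epsilon).
$$

The displayed matrix has bounded entries and determinant one, so $L_j$ and $L_j^{-1}$ are bounded. Let $Y$ be the matrix with rows $y_i^\top$. Then

$$
\lambda^{-1}(\mathbf C_{\mathcal R}-\mathrm{Id})=YQ_jY^\top+W,\qquad Q_j=L_j^{-\top}\mathrm{diag}(1,\mu_j/\lambda,1)L_j^{-1}.
$$

Here $W$ is a standard $n\times n$ Wishart matrix with $M$ degrees of freedom, independent of $Y$. Moreover $Q_0-Q_1=O(\epsilon)$.

We compare the two laws in Hellinger distance, defined by $\mathsf h^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. For any symmetric matrix $\Xi$,

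$$
\mathsf h^2(W,W+\Xi)\le\|\Xi\|_F^2/n.\tag{14}
$$

To see this, recall that the Wishart density $p_W$ is proportional to $\det(W)^{(M-n-1)/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. After extension by zero, $\sqrt{p_W}$ is $C^1$ and $p_W$ is $C^2$, with rapidly decaying derivatives. Cauchy–Schwarz along the shift, followed by integration by parts, gives

$$
\mathsf h^2\le\int(\partial_\Xi\sqrt{p_W})^2=\frac{M-n-1}8\,\mathrm E\operatorname{tr}(W^{-1}\Xi W^{-1}\Xi)\le\frac{M-n-1}8\operatorname{tr}(\Xi^2\,\mathrm EW^{-2}).
$$

Inequality (14) follows from $M=10n$ and the formula (von Rosen, 1988)

$$
\mathrm EW^{-2}=\frac{M-1}{(M-n)(M-n-1)(M-n-3)}\,\mathrm{Id}.
$$

The two Gaussian laws of $Y$ are at squared Hellinger distance $O(n\epsilon^2)$. By (14), replacing $Q_0$ with $Q_1$ at a fixed law of $Y$ costs at most

$$
n^{-1}\,\mathrm E\|Y(Q_0-Q_1)Y^\top\|_F^2=O(n\epsilon^2).
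$$

By the triangle inequality, the two laws of $(Y,\mathbf C_{\mathcal R})$ satisfy $\mathsf h^2=O(n\epsilon^2)$.

The sessions are conditionally independent. Squared Hellinger distance is subadditive over products, and $\mathsf h$ bounds total variation. For all $S$ sessions together, the total variation distance is therefore $O(\epsilon\sqrt{Sn})$.

### C.4 The animal's sensitivity

Now draw $\log\sigma$ uniformly from $[0,1]$. This changes neither $Y$ nor $\mathbf C_{\mathcal R}$, and it multiplies $Z^\star$ by $\sigma^2$. Given the readout profiles, $\log Z^\star$ is thus independent of these matrices, and uniform on an interval of length 2. By (12), the two intervals differ by a shift of $O(\epsilon)$.

Averaging over the coupled readout profiles, the two laws of all the data are at total variation distance at most

$$
\mathrm P(\Omega^c)+O(\epsilon\sqrt{Sn})\le0.2 .
$$

The two average error probabilities of any test then sum to at least $0.8$. So the error is at least $0.4$ for some $j$ and some $\sigma$.

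### C.5 The effective sizes

The quantities $\tau^{(j)}_k$ of family $j$ do not depend on $\sigma$. Adding a noise mode, or removing neurons, can only increase a residual variance. Hence $\tau^{(1)}_{K_1}\ge\tau^{(0)}_{K_0}$.

In family 0, let $v$ be the coefficient vector of the residual of one neuron regressed on $n-1$ others. It does not depend on the second coordinates of the profiles, and $\|v\|^2$ is at most the residual variance. Using the same $v$ in family 1 adds a variance of conditional mean $\mu_1\|v\|^2$. Thus $1+\tau_n^{(1)}\le(1+\mu_1)(1+\tau_n^{(0)})$.

Since $\mu_1\le\min(\delta/4,1/2)$, we conclude that

$$
\frac{K_0^\circ}{K_1^\circ}\ge\frac{1+\delta}{1+\mu_1}\ge1+\frac\delta2 .\qquad∎
$$

## Appendix D. Proof of Proposition 4

We drop the subscript $\mathcal R$ from $b$, $\mathbf C$ and $\pi$. The vector $\hat b$ is Gaussian, with mean $b$ and covariance $\mathbf C/(T\Delta^2)$. The matrix $W$ is Wishart with $T-2$ degrees of freedom, and independent of $\hat b$. We use three standard facts (Muirhead, 1982, section 3.2).

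1. $Z^\star W_{\star\star}$ is $\chi^2_{T-2}$.
2. Given $\hat b$, the ratio $\hat b^\top\mathbf C^{-1}\hat b\,/\,\hat b^\top W_{ss}^{-1}\hat b$ is $\chi^2_{T-n-1}$.
3. Given $W_{ss}$, the vector $W_{ss}^{-1}W_{s\star}$ is Gaussian, with mean $\mathbf C^{-1}\pi$ and covariance $(1/Z^\star-\pi^\top\mathbf C^{-1}\pi)W_{ss}^{-1}$.

The first gives $\hat Z^\star/Z^\star=1+O_{\mathrm P}(T^{-1/2})$.

The variable $\hat b^\top\mathbf C^{-1}\hat b$ has mean $Z_{\mathcal R}+n/(T\Delta^2)\le Z^\star$. Its variance is

$$
\frac{4Z_{\mathcal R}}{T\Delta^2}+\frac{2n}{(T\Delta^2)^2}\le\frac{3Z^{\star2}}T .
$$

With the second fact and $T-n-3\ge T/2$, we get $\hat Z_{\mathcal R}-Z_{\mathcal R}=O_{\mathrm P}(Z^\star/\sqrt T)$ and $\hat b^\top W_{ss}^{-1}\hat b=O_{\mathrm P}(Z^\star/T)$.

The third fact then gives

$$
\hat b^\top W_{ss}^{-1}W_{s\star}=\hat b^\top\mathbf C^{-1}\pi+O_{\mathrm P}(T^{-1/2}).
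$$

The first term on the right has mean $X/Z^\star$ and variance $\pi^\top\mathbf C^{-1}\pi/(T\Delta^2)\le1/T$. Since $|X|\le\sqrt{Z^\star Z_{\mathcal R}}\le Z^\star$, it follows that $\hat X-X=O_{\mathrm P}(Z^\star/\sqrt T)$.

Finally, the denominator in (2) is at least $(\sqrt{Z^\star}-\sqrt{Z_{\mathcal R}})^2\ge Z^\star/12$, and the numerator is at most $2Z^\star$ in absolute value. Both are estimated to within $O_{\mathrm P}(Z^\star/\sqrt T)$, which proves the claim. ∎
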